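# Mask Churn Determines the Convergence of Prune-and-Regrow Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Prune-and-regrow methods train a sub-model whose mask changes over time. The guarantee for CHEX (Hou et al., 2022) has an error floor proportional to the squared norm of the pruned weights, even when the mask never changes. We give a guarantee that also accounts for the *churn*, the total squared weight switched on or off during training. It holds for smooth non-convex losses and arbitrary adaptive masks, and it strengthens the CHEX bound under weaker assumptions. With a suitable learning rate, the floor disappears whenever the churn is sublinear in the number of iterations. We also prove a lower bound that, below an explicit initial error level, matches the guarantee in all parameters up to a universal constant. The worst-case floor has four regimes. In one of them it scales as the power $-4/3$ of the fraction of the squared gradient norm that the mask retains.

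## 1. Introduction

Large neural networks are expensive to store and to run. One remedy is to find a small sub-model during training, by repeatedly removing weights and restoring some of them at their last values.

Hou et al. [1] analyze this procedure for their channel exploration method, CHEX. Suppose each mask discards at most a fraction $\delta$ of the norm of the weights and a fraction $\zeta$ of the norm of the gradient. For an $L$-smooth loss $F$ with initial value $C_0$ and gradient noise $\sigma$, their main theorem gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t\odot m_t)\|^2\le\frac1{(1-\zeta)^2}\left[O\Big(\sigma\sqrt{\tfrac{LC_0}{T}}\Big)+\frac{2L^2\delta^2}{T}\sum_{t<T}\mathbb E\|W_t\|^2\right].\tag{1}
$$

Similar floors appear in earlier and later analyses [2–5]. They come from comparing the sub-model with the dense model, so a pruned weight is charged at every iteration for which it stays pruned. Yet a weight that is never restored has no further effect on training.

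Our analysis can instead charge a weight only when it is switched. The contributions are the following.

- We prove a guarantee in terms of the pruned mass, the churn and the mask update period (Proposition 1). Even with no information on the schedule, it replaces $(1-\zeta)^2$ in (1) by $1-\zeta^2$.
- We prove a matching lower bound for the same iteration (Proposition 2). It holds at every iterate and uses masks fixed in advance.
- We deduce when the floor can be removed, and its exact order when it cannot (Section 4).

## 2. Methodology

We study the iteration analyzed in [1]. Let $F(W)=\mathbb E_\omega f(W;\omega)$ on $\mathbb R^d$. At iteration $t=0,\dots,T-1$, a mask $m_t\in\{0,1\}^d$ is chosen by any rule based on the past. Then a fresh sample $\omega_t$ is drawn, and

$$
W_{t+1}=W_t-\eta\,\nabla f(W_t\odot m_t;\omega_t)\odot m_t.\tag{2}
$$

### 2.1. Pruned mass and churn

Write $Z_t=W_t\odot m_t$ for the sub-model and $P_t=W_t-Z_t$ for the pruned weights. The switched weights and the churn are

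$$
J_t=(m_t-m_{t-1})\odot W_t,\qquad V=\sum_{t=1}^{T-1}\|J_t\|^2 .
$$

Let $g_t=\nabla F(Z_t)$, and let $a_t=g_t\odot m_t$ be its active part. We describe the masks by numbers $D\ge0$, $v\ge0$ and $\zeta\in[0,1)$ such that

$$
\frac1T\sum_{t<T}\mathbb E\|P_t\|^2\le D^2,\qquad \mathbb EV\le vT,\qquad \sum_{t<T}\mathbb E\|g_t-a_t\|^2\le\zeta^2\sum_{t<T}\mathbb E\|g_t\|^2.\tag{3}
$$

### 2.2. Update period

The masks have *period* $\tau$ if $\tau$ divides $T$ and they change only at multiples of $\tau$. Every mask sequence has period $1$. The vector $P_t$ is constant between changes, and $\|J_t\|^2\le\|P_{t-1}\|^2+\|P_t\|^2$. Hence we can always take

$$
v\le 2D^2/\tau.\tag{4}
$$

In particular, the hypotheses of [1] imply (3) with $D^2=\frac{\delta^2}T\sum_t\mathbb E\|W_t\|^2$ and $v=2D^2$.

## 3. Theoretical Justification

Let $\Delta$ bound both $\mathbb EF(W_0)-\inf F$ and $\mathbb EF(Z_0)-\inf F$. Define

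$$
\rho=1-\zeta^2,\qquad B=\frac{\Delta}{\eta T}+\eta L\sigma^2,\qquad M=L^2D^2,\qquad \nu=\frac{Lv}{\eta}.
$$

Here $B$ is the usual error of dense SGD. The cost of masking and the resulting rate are

$$
K=\min\left\{M,\ \sqrt{M(B+\nu)},\ \Big(\frac{\nu^2(B+\nu)}{\rho}\Big)^{1/3},\ \nu\Big(1+\frac1{\eta L\tau}\Big)\right\},\qquad \mathcal R=\frac{B+K}{\rho}.\tag{5}
$$

Write $G=\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t\odot m_t)\|^2$. Both propositions are proved in the Appendix.

**Proposition 1 (Convergence guarantee).** *Let $F$ be $L$-smooth and bounded below, and let the stochastic gradient be unbiased with variance at most $\sigma^2$. Let the masks have period $\tau$ and satisfy (3). There is a universal constant $C$ such that, for $0<\eta\le1/(4L)$,*

$$
G\le C\,\mathcal R.\tag{6}
$$

*Moreover, for every $0<\eta<1/L$,*

$$
G\le\frac1{\rho(1-\eta L)}\left[\frac{2(\mathbb EF(W_0)-\inf F)}{\eta T}+\eta L\sigma^2+L^2D^2\right].\tag{7}
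$$

**Proposition 2 (Optimality).** *There is a universal $c>0$ with the following property. Fix $L,\Delta>0$, $\sigma,D\ge0$, $\zeta\in[0,1)$, $0<\eta\le1/(4L)$, positive integers $\tau\mid T$, and $v\ge0$ satisfying (4). There is an instance of Proposition 1 in dimension $O(1/\rho)$, with deterministic masks, on which every run satisfies*

$$
\|\nabla F(W_t\odot m_t)\|^2\ge c\min\Big\{\mathcal R,\ L\Delta,\ \frac{\Delta}{\rho\eta\tau}\Big\}\qquad\text{for all }t<T.\tag{8}
$$

**Remark.** The proof of (1) requires $\eta\le(1-\zeta)^2/(2L)$. In that range, the elementary bound (7) already improves each term of that proof by a factor of at least $(1+\zeta)/(1-\zeta)$. The main gain is in the last three entries of $K$, which can be arbitrarily smaller than $M$.

**Remark.** The two caps in (8) describe the start of training. The initial sub-model satisfies $\mathbb E\|g_0\|^2\le2L\Delta$, and $\Delta/(\rho\eta\tau)$ is the optimization term reached before the first mask change. Whenever $\mathcal R$ is below these levels, the worst case of $G$ is $\Theta(\mathcal R)$.

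## 4. Ablation Analysis

We examine the parameters one at a time. Everything in this section follows from the two propositions.

**Influence of churn.** Apply the weighted AM–GM inequality to the third entry of $K$. This gives

$$
G=O\left(\frac1\rho\Big[\frac{\Delta+\rho^{-1/2}L\,\mathbb EV}{\eta T}+\eta L\sigma^2\Big]\right).
$$

The pruned mass does not appear, and the mask may change at every iteration. For fixed $\rho$, a churn budget of $o(T)$ gives $G\to0$ with a suitable $\eta$. A bounded budget gives the dense rate $O(1/\sqrt T)$. For pruning without regrowth, $V\le\|P_{T-1}\|^2$ regardless of the number of pruning stages.

**Influence of the update period.** Suppose nothing is known about churn beyond (4), so that $\nu=2M/(\eta L\tau)$. Each entry of $K$ is at least $\min\{M,\nu\}$, and the first or the last attains this order. Thus

$$
\mathcal R=\Theta\left(\frac1{1-\zeta^2}\Big[\frac{\Delta}{\eta T}+\eta L\sigma^2+\frac{L^2D^2}{1+\eta L\tau}\Big]\right).
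$$

Periodic updates, as used by CHEX, therefore divide the worst-case floor by $1+\eta L\tau$. With $n=T/\tau$ stages, put $\Delta_n=\Delta+nLD^2$ and $\eta=\min\{1/(4L),\sqrt{\Delta_n/(L\sigma^2T)}\}$. Then

$$
G=O\left(\frac1{1-\zeta^2}\Big[\sigma\sqrt{\frac{L\Delta_n}{T}}+\frac{L\Delta_n}{T}\Big]\right).
$$

For fixed $D$ and $\zeta$, this tends to zero when $n=o(T)$. If $n=\Omega(T)$ and $D>0$, Proposition 2 shows that no $\eta\le1/(4L)$ removes the floor.

**Influence of the retained gradient.** When $B\le\nu<M$, the cost $K$ has the order of $\nu$ times the smallest of

$$
\sqrt{M/\nu},\qquad \rho^{-1/3},\qquad 1+1/(\eta L\tau).
$$

Each of these can be the smallest by an arbitrarily large factor. In the middle regime the worst-case floor is $\Theta\big((1-\zeta^2)^{-4/3}Lv/\eta\big)$.

## 5. Related Works

**Guarantees for masked training** fall into three groups.

(1) *Bounds through the pruned mass.* Floors governed by the pruning error appear for pruning with feedback [2], scheduled grow-and-prune [3], CHEX [1], dynamic sparse training [4] and federated sub-model training [5]. Our bound (7) is a tighter version of that argument. Bound (6) also uses how the masks evolve.

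(2) *Bounds for other objectives or under further structure.* Mohtashami et al. [6] obtain convergence without a floor in terms of the alignment between dense and sub-model gradients. The works [7, 8] prove convergence for a loss averaged over masks, and [9] studies the bias of subnetwork training on quadratics. The main guarantees for AC/DC and a recent variant assume a sparse minimizer [10, 11]. We measure the gradient of the original loss at the sub-models actually trained, without assuming alignment or a sparse minimizer.

(3) *Local analyses.* Xiao et al. [12] bound the change in loss immediately after regrowth, but do not give a global rate.

**Proof techniques.** Auxiliary sequences of iterates are standard [13]. Koloskova et al. [14] restart such a sequence on the time scale $1/(\eta L)$, which is also our averaging scale. Our sequence instead solves a boundary value problem on each interval during which a weight is active. Our use of $p\mapsto p|p|$ follows the usual proof of the one-dimensional Agmon inequality. Drori and Shamir [15] construct non-convex losses on which the gradient stays large along the whole SGD trajectory. Two of our building blocks are modeled on the ratchets of statistical physics [16].

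## 6. Conclusion

We determined the worst-case convergence rate of the prune-and-regrow iteration in terms of pruned mass, churn, update period and retained gradient. The floor in the CHEX guarantee is unavoidable when masks change rapidly. It decreases at a precise rate as they change less, and it can be removed when the churn is sublinear.

## References

[1] Z. Hou et al. CHEX: CHannel EXploration for CNN model compression. CVPR, 2022.

[2] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR, 2020.

[3] X. Ma et al. Effective model sparsification by scheduled grow-and-prune methods. arXiv:2106.09857.

[4] S. Huang et al. Dynamic sparse training via balancing the exploration-exploitation trade-off. arXiv:2211.16667.

[5] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

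[6] A. Mohtashami, M. Jaggi, S. U. Stich. Masked training of neural networks with partial gradients. AISTATS, 2022.

[7] Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. arXiv:2311.16086.

[8] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[9] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[10] A. Peste et al. AC/DC: Alternating compressed/decompressed training of deep neural networks. NeurIPS, 2021.

[11] R. Nittala, A. Gadhikar, T. Jacobs, R. Burkholz. AC/DC on a budget – Alternating sparse phases. arXiv:2610.27758.

[12] Q. Xiao et al. Memory-efficient LLM training with dynamic sparsity: From stability to practical scaling. arXiv:2606.00888.

[13] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

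[14] A. Koloskova et al. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. arXiv:2302.01463.

[15] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[16] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

# Appendix

## A1. Convergence analysis

### A1.1. Notation

- The symbol $\lesssim$ hides universal constants.
- We normalize $\inf F=0$, so that $\|\nabla F\|^2\le2LF$.
- $\xi_t=(\nabla f(Z_t;\omega_t)-g_t)\odot m_t$ is the active noise.
- $A=\frac1T\sum_{t<T}\mathbb E\|a_t\|^2$.
- $\alpha=4\eta L$. It lies in $(0,1]$ everywhere except in the proof of (7).
- We set $m_T=m_{T-1}$, so that $J_T=0$.

Iteration (2) gives

$$
Z_{t+1}-Z_t=-\eta(a_t+\xi_t)+J_{t+1},\qquad J_{t+1}=P_t-P_{t+1}.\tag{9}
$$

Let $\phi(p)=p|p|$. Considering equal and opposite signs separately shows that

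$$
\tfrac12(p-q)^2\le|\phi(p)-\phi(q)|\le|p-q|\,(|p|+|q|).\tag{10}
$$

### A1.2. Assumptions

**Assumption 1 (Smoothness).** $F$ is bounded below, $\nabla F$ is $L$-Lipschitz, and $W_0$ is square integrable.

**Assumption 2 (Gradient noise).** The pairs $(W_t,m_t)$ are adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2$.

**Assumption 3 (Masks).** The masks have period $\tau$ and satisfy (3).

Since $a_t$ and $g_t-a_t$ are orthogonal, Assumption 3 gives

$$
G\le A/\rho.\tag{11}
$$

### A1.3. The sub-model stays near its moving average

Define $\bar Z_{-1}=Z_0$, $S_t=Z_t-\bar Z_{t-1}$ and $\bar Z_t=\bar Z_{t-1}+\alpha S_t$. Let

$$
X=\frac{L^2}T\sum_{t<T}\mathbb E\|S_t\|^2 .
$$

**Lemma 1.** $X\le24(B+\nu)$.

*Proof.* We construct a slowly moving path $Y_t$ near $Z_t$ that moves only in active coordinates. It depends on the future, so all estimates involving it are pathwise.

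*Step 1: one active interval.* Fix a coordinate $i$ and a maximal interval $I=\{s,\dots,e-1\}\subseteq\{0,\dots,T-1\}$ on which it is active. Write $w_t=W_{t,i}$ for $s\le t\le e$. For numbers $y_s,\dots,y_e$, put $p_t=y_{t+1}-y_t$ and $r_t=w_t-y_t$. Choose $y$ to minimize

$$
\mathcal E_I=\sum_{t\in I}(p_t^2+\alpha^2r_t^2)+\mathbf 1_{s=0}\,\alpha r_0^2,
$$

subject to $y_s=0$ if $s>0$, and $y_e=0$ if $e<T$. Define also $p_{s-1}=p_s+\alpha^2r_s$. This definition and the optimality conditions give

$$
p_{t-1}-p_t=\alpha^2r_t\ \ (t\in I),\qquad p_{-1}=-\alpha r_0\ \text{ if }s=0,\qquad p_{e-1}=0\ \text{ if }e=T.\tag{12}
$$

By (10) and (12),

$$
\sum_{t\in I}|\phi(p_{t-1})-\phi(p_t)|\le\sum_{t\in I}\alpha^2|r_t|\big(2|p_t|+\alpha^2|r_t|\big)\le2\alpha\sum_{t\in I}(p_t^2+\alpha^2r_t^2).
$$

If $s=0$, then $|\phi(p_{-1})|=\alpha\cdot\alpha r_0^2$. If $e=T$, then $\phi(p_{e-1})=0$. Otherwise $\sum_{t\in I}p_t=0$, so $\phi(p_t)$ takes a nonnegative and a nonpositive value. In every case,

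$$
\max_{s-1\le t<e}p_t^2\le2\alpha\mathcal E_I.\tag{13}
$$

Let $V_I=\mathbf 1_{s>0}w_s^2+\mathbf 1_{e<T}w_e^2$. Write $w=y+r$ and sum by parts. Then (12) and (13) give

$$
\sum_{t\in I}(w_{t+1}-w_t)p_t=\mathcal E_I+\mathbf 1_{e<T}\,w_ep_{e-1}-\mathbf 1_{s>0}\,w_sp_{s-1}\ge\mathcal E_I-2\sqrt{\alpha\mathcal E_IV_I}.\tag{14}
$$

*Step 2: the noise.* On the same interval, set $n_s=0$ and $n_{t+1}=(1-\alpha)n_t+\eta\xi_{t,i}$. Let $Q_I=n_e^2+\alpha\sum_{t\in I}n_t^2$. Summation by parts, (12), (13) and Cauchy–Schwarz give

$$
\Big|\eta\sum_{t\in I}\xi_{t,i}p_t\Big|=\Big|n_ep_{e-1}+\alpha\sum_{t\in I}n_t(\alpha r_t+p_t)\Big|\le2\sqrt{\alpha\mathcal E_IQ_I}.\tag{15}
$$

Squaring the recursion and telescoping yields

$$
Q_I\le\sum_{t\in I}\big(2(1-\alpha)\eta\, n_t\xi_{t,i}+\eta^2\xi_{t,i}^2\big).
$$

At time $t$, the active coordinates and their current values $n_t$ are $\mathcal F_t$-measurable. After summing over all coordinates and intervals, the cross terms therefore have mean zero. Thus $Q=\sum_IQ_I$ satisfies $\mathbb EQ\le\eta^2\sigma^2T$.

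*Step 3: descent along $Y$.* Set $Y_{t,i}=y_t$ for $s\le t\le e$ on each interval, and $Y_{t,i}=0$ at all other times. Let $R_t=Z_t-Y_t$. For $t<T$, both $R_t$ and $Y_{t+1}-Y_t$ vanish in the coordinates inactive at time $t$. Hence

$$
\mathcal E:=\sum_I\mathcal E_I=\alpha\|R_0\|^2+\sum_{t<T}\big(\|Y_{t+1}-Y_t\|^2+\alpha^2\|R_t\|^2\big).
$$

On an active interval, $\eta g_{t,i}=-(w_{t+1}-w_t)-\eta\xi_{t,i}$. Since $\sum_IV_I=V$, inequalities (14) and (15) give

$$
\eta\sum_{t<T}\langle g_t,Y_{t+1}-Y_t\rangle\le-\mathcal E+2\sqrt{\alpha\mathcal E}\,(\sqrt V+\sqrt Q)\le-\tfrac34\mathcal E+8\alpha(V+Q).
$$

Smoothness, $\|\nabla F(Y_t)-g_t\|\le L\|R_t\|$ and $\eta L=\alpha/4$ imply

$$
\eta F(Y_{t+1})-\eta F(Y_t)\le\eta\langle g_t,Y_{t+1}-Y_t\rangle+\tfrac14\big(\|Y_{t+1}-Y_t\|^2+\alpha^2\|R_t\|^2\big).
$$

Also $F(Y_0)\le F(Z_0)+\|g_0\|^2/(2L)+L\|R_0\|^2$, so $\eta F(Y_0)\le2\eta F(Z_0)+\frac14\alpha\|R_0\|^2$. Summing and using $F(Y_T)\ge0$, we obtain

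$$
\mathcal E\le4\eta F(Z_0)+16\alpha(V+Q),\qquad\text{hence}\qquad\mathbb E\mathcal E\le64\eta^2T(B+\nu).
$$

*Step 4: the moving average.* The vector $\tilde S_t=S_t-R_t$ satisfies $\tilde S_0=-R_0$ and

$$
\tilde S_{t+1}=(1-\alpha)\tilde S_t+(Y_{t+1}-Y_t)-\alpha R_t .
$$

Young's convolution inequality, with sums over $t<T$, gives

$$
\alpha\Big(\sum\|S_t\|^2\Big)^{1/2}\le\sqrt\alpha\|R_0\|+\Big(\sum\|Y_{t+1}-Y_t\|^2\Big)^{1/2}+2\alpha\Big(\sum\|R_t\|^2\Big)^{1/2}\le\sqrt{6\mathcal E}.
$$

Therefore $X\le6L^2\,\mathbb E\mathcal E/(\alpha^2T)\le24(B+\nu)$. ∎

### A1.4. The work done by mask changes

Let $h_t=\nabla F(\bar Z_t)$. It is $\mathcal F_t$-measurable, $h_0=g_0$, and

$$
\|h_t-g_t\|\le L\|S_t\|,\qquad\|h_t-h_{t-1}\|\le\alpha L\|S_t\|.\tag{16}
$$

Let $P'_t$ be $P_t$ with the never-active coordinates set to zero. We still have $J_{t+1}=P'_t-P'_{t+1}$.

On a maximal inactive interval $I$, the corresponding coordinate of $P'_t$ is a constant $w_I$. If $w_I\ne0$, that value is pruned at the start of $I$ or regrown right after $I$. Different intervals use different switches, so

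$$
\sum_{I\text{ inactive}}w_I^2\le V,\qquad\text{and in particular}\qquad\|P'_t\|^2\le V.\tag{17}
$$

Define

$$
\mathcal J=\sum_{t=1}^{T-1}\langle h_{t-1},J_t\rangle,\qquad\Omega=\frac1{\eta T}\,\mathbb E\Big[\mathcal J-\frac{\|h_{T-1}\|^2}{4L}\Big].
$$

**Lemma 2.** $A\le4\Omega+16B+64\nu+20X$.

*Proof.* Let $\ell_t(z)=F(\bar Z_t)+\langle h_t,z-\bar Z_t\rangle$. Since $Z_t-\bar Z_t=(1-\alpha)S_t$,

$$
\ell_t(Z_t)-\ell_{t-1}(Z_t)=F(\bar Z_t)-\ell_{t-1}(\bar Z_t)+(1-\alpha)\langle h_t-h_{t-1},S_t\rangle\le\alpha L\|S_t\|^2 .
$$

At the endpoints, $\ell_0(Z_0)=F(Z_0)$ and

$$
\ell_{T-1}(Z_T)\ge\frac{\|h_{T-1}\|^2}{2L}+\langle h_{T-1},S_T\rangle\ge\frac{\|h_{T-1}\|^2}{4L}-L\|S_T\|^2 .
$$

Sum the identities $\ell_t(Z_{t+1})-\ell_t(Z_t)=\langle h_t,Z_{t+1}-Z_t\rangle$ and use (9):

$$
\eta\sum_{t<T}\langle h_t,a_t+\xi_t\rangle\le F(Z_0)+\mathcal J-\frac{\|h_{T-1}\|^2}{4L}+L\|S_T\|^2+\alpha L\sum_{t<T}\|S_t\|^2.\tag{18}
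$$

Next, $S_T=\sum_{t<T}c_t(Z_{t+1}-Z_t)$, where $c_t=(1-\alpha)^{T-1-t}$ and $\sum c_t^2\le1/\alpha$. With $c_{-1}=0$, the contribution of the switches is

$$
\sum_{t<T}c_tJ_{t+1}=\sum_{t<T}(c_t-c_{t-1})(P'_t-P'_T).
$$

This is a convex combination, so its norm is at most $2\sqrt V$ by (17). Apply Cauchy–Schwarz to the gradients and orthogonality to the noise:

$$
L\,\mathbb E\|S_T\|^2\le\frac{2L\eta^2TA}{\alpha}+4L\eta^2\sigma^2T+16LvT=\eta T\Big(\frac A2+4\eta L\sigma^2+16\nu\Big).
$$

Finally, $\langle h_t,a_t\rangle\ge\frac34\|a_t\|^2-L^2\|S_t\|^2$ by (16). Taking expectations in (18) gives $\frac14A\le\Omega+4B+16\nu+5X$. ∎

### A1.5. Convergence property

By (11), Proposition 1 follows from the next theorem.

**Theorem 1.** *Under Assumptions 1–3, $A\lesssim B+K$ for $\eta\le1/(4L)$. For $\eta<1/L$,*

$$
(1-\eta L)A\le\frac{2\,\mathbb EF(W_0)}{\eta T}+\eta L\sigma^2+M.
$$

*Proof.* We treat the four entries of $K$ in order.

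*First entry.* Smoothness gives $\langle\nabla F(W_t),a_t\rangle\ge\frac12\|a_t\|^2-\frac12L^2\|P_t\|^2$. Hence

$$
\mathbb EF(W_{t+1})\le\mathbb EF(W_t)-\frac\eta2(1-\eta L)\,\mathbb E\|a_t\|^2+\frac{\eta L^2}2\mathbb E\|P_t\|^2+\frac{\eta^2L\sigma^2}2 .
$$

Summing proves the explicit inequality. For $\eta\le1/(4L)$ it gives $A\lesssim B+M$.

*Second entry.* Summation by parts gives

$$
\mathcal J=\langle h_0,P'_0\rangle-\langle h_{T-1},P'_{T-1}\rangle+\mathcal J',\qquad\mathcal J'=\sum_{t=1}^{T-1}\langle h_t-h_{t-1},P'_t\rangle .
$$

By (17), the two boundary terms total at most $F(Z_0)+\|h_{T-1}\|^2/(4L)+\frac32LV$. Lemmas 1 and 2 then yield

$$
A\lesssim B+\nu+\frac{\mathbb E|\mathcal J'|}{\eta T}.\tag{19}
$$

By (16) and Cauchy–Schwarz, the last term is at most $4\sqrt{MX}$. If $\nu\le M$, this proves $A\lesssim B+\sqrt{M(B+\nu)}$. If $\nu>M$, the same bound follows from the first entry.

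*Third entry.* On each inactive interval $I$ of a coordinate $i$, the sum in $\mathcal J'$ telescopes to $w_I$ times an increment of $h_{\cdot,i}$. By (10), the squares of these increments sum to at most

$$
2\sum_{t=1}^{T-1}\sum_i|\phi(h_{t,i})-\phi(h_{t-1,i})|\le4\Big(\sum_{t=1}^{T-1}\|h_t-h_{t-1}\|^2\Big)^{1/2}\Big(\sum_{t<T}\|h_t\|^2\Big)^{1/2}.
$$

By (16), the two sums on the right have expectations at most $\alpha^2TX$ and $2T(G+X)$. Use Cauchy–Schwarz with (17), and then Hölder's inequality with exponents $2,4,4$:

$$
\frac{\mathbb E|\mathcal J'|}{\eta T}\le4\sqrt\nu\,\big(2X(G+X)\big)^{1/4}.
$$

Together with (11), (19) and Lemma 1, this gives

$$
A\lesssim B+\nu+\Big(\frac{\nu^2(B+\nu)}\rho\Big)^{1/4}A^{1/4}.
$$

Young's inequality now gives $A\lesssim B+\nu+(\nu^2(B+\nu)/\rho)^{1/3}$. The last term is at least $\nu$, so the term $\nu$ can be dropped.

*Fourth entry.* Let $k=\min\{\tau,\lceil1/\alpha\rceil\}$ and $t\in\{\tau,2\tau,\dots,T-\tau\}$. Every coordinate in the support of $J_t$ is active at time $t-1$ or at time $t$. Hence $\langle h_{t-1},J_t\rangle\le\|J_t\|\,b_t$, where

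$$
b_t^2=\|m_{t-1}\odot h_{t-1}\|^2+\|m_t\odot h_{t-1}\|^2 .
$$

The mask is constant on $\{t-k,\dots,t-1\}$ and on $\{t,\dots,t+k-1\}$. Comparing $h_{t-1}$ with each $h_j$ in these sets and averaging gives

$$
b_t^2\le\frac2k\sum_{j=t-k}^{t+k-1}\|m_j\odot h_j\|^2+4k\sum_{j=t-k+1}^{t+k-1}\|h_j-h_{j-1}\|^2 .
$$

Each $j$ belongs to at most two such windows, and $k\alpha\le2$. By (16), $\sum_t\mathbb Eb_t^2\lesssim T(A+X)/k$. Thus

$$
\Omega\lesssim\sqrt{(A+X)\frac{v}{\eta^2k}},\qquad\frac v{\eta^2k}\le\frac v{\eta^2}\Big(\frac1\tau+\alpha\Big)=\frac{\nu}{\eta L\tau}+4\nu .
$$

Lemmas 1 and 2 and Young's inequality give $A\lesssim B+\nu(1+1/(\eta L\tau))$. ∎

**Remark.** Only the third entry uses $\zeta$. The other three bound the gradient in the active weights with no assumption on the discarded gradient.

## A2. Lower bound

Fix the parameters of Proposition 2, and let $U=B+\min\{M,\nu\}$. The *gap* of a function is the larger of its values at $W_0$ and $Z_0$, minus its infimum. Auxiliary symbols from A1 are reused with new meanings.

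We first make one coordinate move at constant speed. We then use its motion to reverse, again and again, the gradient on two groups of weights that are mostly pruned.

### A2.1. A coordinate moving at constant speed

**Lemma 3.** *There is a universal $c_0>0$ with the following property. Suppose*

$$
0<u^2\le c_0\min\{U,\ L\Delta,\ \Delta/(\eta\tau)\},\qquad u>0.
$$

*Then there are an $L/2$-smooth loss $F_1$ in at most four variables, sample losses with gradient variance at most $\sigma^2$, and deterministic masks of period $\tau$, such that on every run:*

1. *an always-active coordinate equals $t\eta u$ at time $t$;*
2. *at both $Z_t$ and $W_t$, the gradient has norm at least $u$ and vanishes in the inactive coordinates;*
3. *the gap is at most $\Delta/2$, $\|P_t\|^2\le D^2/2$, and $V\le vT/2$.*

*Proof.* Each function $H$ below has a universally bounded smoothness constant. Choose a universal $\epsilon\in(0,1]$ so that each $\epsilon H$ is $1/2$-smooth, and set

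$$
b=\frac u{\epsilon L},\qquad\gamma=\epsilon\eta L\le\frac14,\qquad F_1=\epsilon Lb^2H(\cdot/b).
$$

Then $\nabla F_1=u\nabla H(\cdot/b)$. In coordinates divided by $b$, iteration (2) is masked SGD on $H$ with step $\gamma$. We work in these coordinates, where property 1 reads $x_t=\gamma t$.

At least one of the following cases holds. In each, the displayed estimates meet the required budgets once $c_0$ is small enough.

*Case (a): $\Delta/(\eta T)\ge U/3$.* Use one variable, no noise and no pruning. Let $x_0=0$ and $H'(x)=-\min\{1,(\gamma T+1-x)_+\}$. Then $x_t=\gamma t$, and the gap of $F_1$ is

$$
u^2\eta T+\frac{u^2}{2\epsilon L}\lesssim c_0\Delta .
$$

*Case (b): $\eta L\sigma^2\ge U/3$.* Use no pruning. Fix a smooth, compactly supported $q:\mathbb R^2\to\mathbb R$ with $q(z)=\|z\|^2/2$ for $\|z\|\le4$. Let

$$
H(x,z)=(2-\sin x)\,q(z)+4\sin x+\tfrac12\sin2x .
$$

Put $q_t=4+2\cos\gamma t$ and $k_t=2-\sin\gamma t$. Starting from $x_0=0$ and $z_0=(\sqrt{12},0)$, we maintain $x_t=\gamma t$ and $\|z_t\|^2/2=q_t$. At such a point, $\nabla H=(-1,k_tz_t)$.

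We have $q_{t+1}/q_t\in[1-\gamma,1+\gamma]$ and $(1-\gamma k_t)^2\in[1-6\gamma,1-\gamma]$. Hence

$$
\mu_t^2:=q_{t+1}/q_t-(1-\gamma k_t)^2\in[0,7\gamma].
$$

Add the gradient noise $\pm(0,\mu_tz_t^\perp/\gamma)$ with a fair sign, where $z^\perp$ is $z$ rotated by a right angle. Then $z_{t+1}=(1-\gamma k_t)z_t\mp\mu_tz_t^\perp$, which preserves the invariant. In the original units, the squared norm of the noise is at most $84u^2/\gamma\lesssim c_0\sigma^2$. Since $H$ is bounded, the gap is $\lesssim u^2/L\le c_0\Delta$.

This noise comes from a sample loss. There are finitely many reachable points, and each determines $t$. Around each one, multiply the affine function that vanishes there and has the prescribed gradient by a rescaled copy of a fixed smooth cutoff, with disjoint supports. The sum $\Phi$ of these functions has the prescribed gradients, and $\sup\|\nabla\Phi\|^2\lesssim c_0\sigma^2$. Take $f=F_1\pm\Phi$.

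*Case (c): $\min\{M,\nu\}\ge U/3$.* Use no noise. Let $k$ be the least multiple of $\tau$ with $\gamma k\ge1$, and put $\Lambda=\gamma k\in[1,1+\gamma\tau]$. Fix a smooth $2$-periodic function $\varphi$ with $\varphi'=-1$ on $[0,1]$. With $\chi_j=\sin^2\big(\pi s_j/(2\sqrt\Lambda)\big)$, define

$$
H(x,s_0,s_1,z)=\Lambda\chi_0\,\varphi(x/\Lambda)+\Lambda\chi_1\,\varphi(x/\Lambda-1)+\chi_0\chi_1\sin z .
$$

Its Hessian is bounded uniformly in $\Lambda\ge1$.

Start from $(0,\sqrt\Lambda,\sqrt\Lambda,0)$ and keep $x,z$ active. Activate $s_j$ exactly when $\lfloor t/k\rfloor\equiv j\pmod2$. By induction, $x_t/\Lambda=t/k$ and the gradient at the sub-model is $(-1,0,0,0)$. At the dense model, both $s$-derivatives vanish and the $z$-derivative is $1$. This gives properties 1 and 2.

By (4), $\eta L\tau\nu\le2M$. Therefore, in the original units,

$$
\|P_t\|^2=\Lambda b^2\lesssim\frac{(1+\eta L\tau)u^2}{L^2}\lesssim c_0D^2,\qquad V\le\frac Tk\,2\Lambda b^2\lesssim\frac{T\eta u^2}L\lesssim c_0vT .
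$$

The gap is $\lesssim\Lambda u^2/L\le u^2/L+u^2\eta\tau\le2c_0\Delta$. ∎

### A2.2. Proof of Proposition 2

Let $\mathcal R_*$ be the minimum in (8). Take a universal $c_1\le c_0/32$, small enough for the estimates below, and define $\lambda,u>0$ by

$$
\lambda^2=c_1\rho\mathcal R_*=c_1\min\Big\{B+K,\ \rho L\Delta,\ \frac\Delta{\eta\tau}\Big\},\qquad u^2=\min\{\lambda^2,c_0U\}.
$$

Apply Lemma 3, and write $x_t=t\eta u$ for its moving coordinate. The loss will be $F=F_1+F_2+F_3$. The term $F_2$ raises the norm of the active gradient from $u$ to $\lambda$. If $u=\lambda$, set $F_2=0$ and go to Step 4.

*Step 1: parameters.* Suppose $\lambda^2>u^2=c_0U$. Then $B+K>3U$, so $K>2U$ and $\lambda^2\le2c_1K$.

Compare $K>2U$ with the entries of (5). The first forces $\nu<M$, so $U=B+\nu$. The third forces $\rho<1/8$, and the fourth forces $\eta L\tau<1$. The last three entries now give

$$
\lambda^4\le4c_1^2MU,\qquad\lambda^3\le(2c_1)^{3/2}\nu\sqrt{U/\rho},\qquad\lambda^2\le\frac{4c_1v}{\eta^2\tau}.\tag{20}
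$$

Fix two smooth functions:

- $\psi:\mathbb R\to[-1,1]$ is $4$-periodic, equal to $1$ on $[0,1]$ and to $-1$ on $[2,3]$.
- $\theta$ is compactly supported, with $|\theta'|\le1$ and $\theta(y)=y$ on $[-1,1]$.

Let $C_2\ge1$ bound the absolute value and the Hessian norm of $\sum_{j=0}^1\psi(x-j)\theta(y_j)$. Define

$$
\kappa=\frac{4C_2\lambda}{\eta Lu},\qquad N=\min\Big\{\Big\lfloor\frac1{8\rho}\Big\rfloor,\ \Big\lceil\frac{\kappa^2}{\tau^2}\Big\rceil\Big\},
$$

and let $\ell$ be the least multiple of $\tau$ with $\ell\ge\kappa/\sqrt N$.

We have $\kappa/\tau\ge\lambda/u>1$ and $\lfloor1/(8\rho)\rfloor\ge1/(16\rho)$. Also, $\ell=\tau$ if $N=\lceil\kappa^2/\tau^2\rceil$. Finally, $K\le\rho^{-1/3}U$ gives $\lambda^2/u^2\le(2c_1/c_0)\rho^{-1/3}\le1/(16\rho)$. These facts imply

$$
\kappa\le\sqrt N\,\ell\le3\kappa,\qquad\ell\le\tau+4\kappa\sqrt\rho,\qquad\lambda\le\sqrt N\,u.\tag{21}
$$

*Step 2: two groups of weights.* Add variables $y^0,y^1\in\mathbb R^N$, initially zero. With $r=N\ell\eta u$, let

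$$
F_2=\lambda\sqrt N\,r\sum_{j=0}^1\psi\Big(\frac xr-j\Big)\,\theta\Big(\frac{\langle\mathbf 1,y^j\rangle}{\sqrt N\,r}\Big).
$$

By (21), its smoothness constant is at most $C_2\lambda/(\kappa\eta u)=L/4$.

Divide time into phases of length $N\ell$, numbered from zero. In phase $n$, use the group $j\equiv n\pmod2$. Activate its coordinates one at a time, each for $\ell$ iterations, and keep all other $y$-coordinates pruned.

Put $w=\eta\lambda\ell$. We claim that $x_t=t\eta u$ still holds, and that each $y$-coordinate alternately travels from $0$ to $-w$ and back on its successive turns.

Suppose this holds up to time $t$, in phase $n$. Then $x_t/r\in[n,n+1)$. For the group in use, $\psi'=0$ and $\psi=(-1)^{\lfloor n/2\rfloor}$. The other group is zero in the sub-model, and $\theta(0)=0$. Thus $\partial_xF_2(Z_t)=0$, and the dynamics of Lemma 3 are unaffected.

At both $Z_t$ and $W_t$, the arguments of $\theta$ have size at most $\sqrt Nw/r=\lambda/(\sqrt Nu)\le1$. The active $y$-coordinate therefore has derivative $(-1)^{\lfloor n/2\rfloor}\lambda$ at both points. This proves the claim.

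*Step 3: budgets.* Since $c_0$ is fixed, (20) and (21) bound the additional pruned mass by

$$
2Nw^2\le18\eta^2\lambda^2\kappa^2\lesssim\frac{\lambda^4}{L^2u^2}\lesssim c_1^2D^2 .
$$

They bound the additional churn per iteration by

$$
\frac{2w^2}{\ell}=2\eta^2\lambda^2\ell\lesssim\eta^2\tau\lambda^2+\frac{\eta\sqrt\rho\,\lambda^3}{Lu}\lesssim c_1v .
$$

The gap of $F_2$ is at most $2C_2\lambda\sqrt Nr\lesssim N\lambda^2/L\lesssim c_1\Delta$. For small $c_1$, these three quantities are at most $D^2/2$, $v/2$ and $\Delta/4$.

*Step 4: the discarded gradient.* Let $\beta=\zeta\lambda/\sqrt{2\rho}$. Add one coordinate $y'$, equal to zero and always pruned. Set

$$
F_3(y')=\frac{4\beta^2}L\sin\frac{Ly'}{4\beta},
$$

with $F_3=0$ if $\zeta=0$. This function is $L/4$-smooth, and its gap is $4\beta^2/L\le2c_1\Delta\le\Delta/4$. So $F$ is $L$-smooth, has gap at most $\Delta$, and meets the budgets for noise, pruned mass and churn. Its dimension is $O(1/\rho)$.

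It remains to check the condition on $\zeta$. At both $Z_t$ and $W_t$, the active part of $\nabla F$ has norm at least $\lambda$. If $F_2=0$, the inactive part has squared norm $\beta^2$. Otherwise $\zeta^2>7/8$, and that squared norm is at most

$$
\beta^2+2N\lambda^2\le\beta^2+\frac{\lambda^2}{4\rho}\le\frac{\zeta^2\lambda^2}\rho .
$$

In both cases it is at most $\zeta^2/\rho$ times the squared norm of the active part. Equivalently, it is at most $\zeta^2\|\nabla F\|^2$. Hence (3) holds, and

$$
\|\nabla F(Z_t)\|^2\ge\lambda^2+\beta^2\ge\frac{\lambda^2}{2\rho}=\frac{c_1}2\mathcal R_* .\qquad∎
$$

## A3. Limitation

Proposition 2 concerns iteration (2) with a constant learning rate and worst-case masks. A specific pruning criterion or a more structured loss may allow a better rate. We have not optimized the universal constants.

The mask conditions in [1] are stated for every $W$. Read literally, the condition on the weights forces $\delta=1$ as soon as one weight is pruned, so we impose the conditions along the trajectory. Proposition 1 holds under either reading. The instances in Proposition 2 satisfy the gradient condition at every $W_t$ and $Z_t$, which are the points where [1] uses it, but need not satisfy it on all of $\mathbb R^d$.
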